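# Chordal Quorums and the Implementability of Distributed Components

Claude

*Autonomous unpublished manuscript*

The temporal logic TLC verifies stacks of distributed components in a partially synchronous network with crash failures. We ask when one can decide whether a specification has a stack at all. We consider *occurrence assertions* over finite interfaces and a fixed set of nodes. They constrain which requests and indications occur and which nodes are correct. A *failure assumption* is the family of sets that may turn out to be the set of correct nodes. We prove that implementability of occurrence assertions is decidable exactly when the intersection graph of this family is chordal. For $n$ nodes and at most $t<n$ crashes, it is therefore decidable exactly when $2t<n$ or $n\le 3$. In the chordal case we construct an implementation whenever one exists. In every other case, no computable function of the specification size bounds the number of rounds that implementable assertions need after the network stabilizes.

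## 1 INTRODUCTION

A distributed service is specified together with an assumption about failures. Griffin, Lesani, Shadab and Yin [2020] write both in their logic TLC, which has a constant Correct for the set of nodes that never crash. Their uniform broadcast and their consensus termination rest on the assumption that Correct is a majority. Services that must stay available during partitions need other assumptions, under which two disjoint groups of nodes may each have to proceed alone.

TLC starts from a given stack. A designer first needs to know whether any stack meets the specification. Existing answers concern asynchronous systems [Gafni and Koutsoupias 1999; Herlihy and Rajsbaum 1997], two processes [Bollig et al. 2026], or processes that communicate by atomic joint actions [Genest et al. 2013; Lehaut et al. 2026]. This leaves the following questions. For which assumptions on Correct is the existence of a stack decidable? Is the boundary the familiar one between intersecting and disjoint quorums? When a stack exists, how long may it need after the network stabilizes?

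We answer these questions for *occurrence assertions*. These are the Boolean combinations of "this event occurs" and "this node is correct" over a finite interface. They can express the termination, validity and agreement of consensus. The boundary turns out to be *chordality*. Disjoint quorums do not by themselves cause undecidability, whereas every cycle of four or more quorums in which only neighbors intersect does.

More precisely, we contribute (1) a translation between stacks and a sequential model that we call arenas (§ 4), (2) a decision procedure for arenas arranged in a tree, which covers every chordal assumption (§ 5), and (3) a reduction from the contractibility of loops, which covers every other assumption (§ 6). The main theorem is stated in § 3, and all proofs are in Appendix A.

## 2 OVERVIEW

We illustrate both sides of the boundary on four nodes.

| | column $X_1$ | column $X_2$ |
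|---|---|---|
| row $A$ | $a_1$ | $a_2$ |
| row $B$ | $b_0$ | $b_1$ |

If the correct set is a majority or a row, implementability is decidable. If it may also be a column, implementability is undecidable.

**One node at a time.** Before the network stabilizes, any message can be the last one that a node receives from its group. A group therefore cannot change the states of two members simultaneously. We show that the network is equivalent, for occurrence assertions, to a model whose step reads the states of a quorum and changes one of them.

**Promises.** Suppose that only the rows can be left alone. Row $B$ can give row $A$ a *promise* that lists what it may do in isolation and what it will eventually do. When they are connected, they can exchange one promise for another: $A$ first prepares for both, $B$ switches, and $A$ then discards the old one. There are finitely many promises, so they can be searched. Chordality allows this argument to be repeated along a tree.

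**Squares.** Now let the columns also be quorums. Each column can run alone, and its successive states form a path. The two columns are independent, so their joint states form a square grid. Next, cut the network between the rows and ask each row for an answer. Row $A$ must name a vertex of a simplicial complex, and row $B$ must name a simplex that contains it. Every edge of the grid is invisible to at least one row. This forces the answers of $A$ to define a continuous map from the square to the complex. The specification fixes the map on the boundary. Thus an implementation is a contraction of a loop, and a fast implementation is a small contraction.

## 3 STACKS AND OCCURRENCE ASSERTIONS

**Semantics.** We use the operational semantics of Griffin et al. [2020, § 6], which follows the round model of Dwork, Lynch and Stockmeyer [1988]. We do not use the inference rules of TLC.

The nodes are $N=\{1,\dots,n\}$. An *interface* gives each node $p$ a finite set $E_p$ of events, divided into requests and indications. At each node, a stack acts as a deterministic machine with three calls: a client request, a delivery from a basic link, and the periodic call. We assume that each call terminates. It runs without interruption, sends finitely many messages and issues finitely many indications. There is no bound on states or messages.

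An execution is an infinite sequence of rounds $r=1,2,\dots$, each with three phases.

1. *Client phase.* Finitely many requests and crashes occur. A crashed node takes no further step.
2. *Delivery phase.* The messages *due* in round $r$ are those sent in its client phase or in the last two phases of round $r-1$. They are delivered in any order, possibly with finite duplication. Messages to crashed nodes are dropped. Before an unknown round $r_{GST}$, any message may be dropped.
3. *Periodic phase.* Every live node makes its periodic call.

**Assertions.** We write $\mathsf{ever}(e)$ for the TLC assertion that the event $e$ eventually occurs at its node, evaluated at the start of the trace.

DEFINITION 1 (OCCURRENCE ASSERTION). *An occurrence assertion is a Boolean combination of atoms $\mathsf{ever}(e)$ and $p\in\mathsf{Correct}$.*

For example, agreement says that no two decision events with different values both occur. Some ordering requirements come for free. If a stack issues an indication only in executions that contain a certain request, then that request comes first, since the client could have stopped right after the indication. Repeated indications can be filtered locally. General ordering and "infinitely often" requirements are outside the class.

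DEFINITION 2 (FAILURE ASSUMPTION). *A failure assumption is a nonempty family $\mathcal Q$ of nonempty subsets of $N$, called quorums. A stack implements $\varphi$ under $\mathcal Q$ if all its executions with $\mathsf{Correct}\in\mathcal Q$ satisfy $\varphi$. The graph $G(\mathcal Q)$ has the quorums as vertices and joins two quorums when they intersect.*

Quorums need not intersect. A graph is *chordal* if it has no induced cycle of length at least four.

DEFINITION 3 (LATENCY). *An execution is quiet from round $r$ if $r\ge r_{GST}$ and no crash or first occurrence of a request takes place after round $r$. A stack has latency $T$ if, in every execution with $\mathsf{Correct}\in\mathcal Q$ that is quiet from $r$, no event occurs for the first time after round $r+T$.*

**The dichotomy.** An *instance* is a finite interface together with an occurrence assertion.

THEOREM 1. *Fix $N$ and a failure assumption $\mathcal Q$.*

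*(a) If $G(\mathcal Q)$ is chordal, it is decidable whether an instance is implementable under $\mathcal Q$. If it is, one can compute an implementation whose latency is bounded by a computable function of the size of the instance.*

*(b) If $G(\mathcal Q)$ is not chordal, the problem is undecidable. Moreover, no computable function of the size bounds the least latency of the implementable instances.*

COROLLARY 1 (THRESHOLDS). *For $n$ nodes and at most $t<n$ crashes, implementability of occurrence assertions is decidable if and only if $2t<n$ or $n\le3$.*

Part (a) covers many assumptions with disjoint quorums. Examples are "a majority or a single node survives" and "the survivors form a connected part of a given tree".

## 4 ARENAS

In this section, we remove rounds, messages and crashes from the problem.

DEFINITION 4 (ARENA). *An arena has finitely many locations and finitely many modes.*

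- *A location $v$ has a finite set $P_v$ of positions, initial positions $I_v\subseteq P_v$, and challenges $(k,\Delta)$ with $k\in P_v$ and $\Delta\subseteq P_v$.*
- *A mode $m$ has a set $\mathrm{supp}(m)$ of locations, a reflexive relation $\to_m$ on $P_v$ for each $v\in\mathrm{supp}(m)$, and a goal $\mathrm{Goal}_m\subseteq\prod_vP_v$.*

DEFINITION 5 (SOLUTION). *A solution gives each location $v$ a set $S_v$ of states, a map $\mathrm{pos}:S_v\to P_v$, and an initial state with position in $I_v$. A configuration assigns a state to each location, and an $m$-face assigns a state to each location in $\mathrm{supp}(m)$. The solution also gives:*

- *for each state $s$ and challenge $(\mathrm{pos}(s),\Delta)$, a reply, which is a state with position in $\Delta$;*
- *for each mode $m$, a map $\mathrm{next}_m$ on $m$-faces that changes at most one state, and changes its position along $\to_m$.*

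*A configuration is reachable if it is obtained from the initial one by replies and maps $\mathrm{next}_m$, in any order. We require that, for every mode $m$, iterating $\mathrm{next}_m$ from any reachable configuration leads to a fixed point whose positions lie in $\mathrm{Goal}_m$.*

It suffices to define a solution on the states and faces of reachable configurations. A solution is *finite* if every $S_v$ is finite. If a mode has empty support, its goal must hold in all reachable configurations.

**The arena of an assertion.** Let $Z$ be a set of cliques of $G(\mathcal Q)$, which we call *registers*. The arena $\mathrm{Ar}(\varphi,Z)$ is defined as follows.

- The locations are the nodes and the registers.
- A position of a node $p$ is a set $k\subseteq E_p$ of events that have occurred, initially $\emptyset$.
- For each request $e\in E_p\setminus k$, there is a challenge at $k$. It permits the positions $k\cup\{e\}\cup O$, where $O$ is any set of indications of $p$.
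- A register has a single position, which is initial, and no challenges. Its states serve only as memory.
- The modes are the quorums, with $\mathrm{supp}(Q)=Q\cup\{z\in Z: Q\in z\}$. A move at a node adds any set of its indications.
- $\mathrm{Goal}_Q$ consists of the positions that satisfy $\varphi$ when $\mathsf{Correct}=Q$.

LEMMA 1 (STACKS TO SOLUTIONS). *If a stack implements $\varphi$ under $\mathcal Q$, then $\mathrm{Ar}(\varphi,\emptyset)$ has a solution. If the stack has latency $T$, then in this solution $\mathrm{next}_Q$ reaches a fixed point within $n(T+1)$ steps from any configuration obtained from the initial one by one reply at a node of $Q$.*

LEMMA 2 (SOLUTIONS TO STACKS). *From a finite solution of $\mathrm{Ar}(\varphi,Z)$ with $D$ configurations, one can compute a component over a basic link that implements $\varphi$ under $\mathcal Q$ with latency $4nD$.*

Thus registers for cliques can be added for free. We use them next to arrange the locations in a tree.

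## 5 LEAF ELIMINATION

A *tree arena* is an arena whose locations are the vertices of a tree in which every nonempty support is connected.

THEOREM 2. *It is decidable whether a tree arena has a solution. If it has one, a finite solution can be computed.*

We remove one leaf at a time. Let $u$ be a leaf with neighbor $v$. By connectedness, each mode is of one of three kinds. It is *private* if its support is $\{u\}$, *shared* if its support contains $u$ and $v$, and *foreign* if its support omits $u$.

DEFINITION 6 (PROMISE). *A promise $\pi$ consists of a set $F_\pi\subseteq P_u$ and a set $H_{\pi,m}\subseteq F_\pi$ for each private mode $m$, such that:*

1. *every challenge $(k,\Delta)$ with $k\in F_\pi$ has $\Delta\cap F_\pi\ne\emptyset$;*
2. *for every private $m$ and $k\in F_\pi$, some $\to_m$-path inside $F_\pi$ leads from $k$ to $H_{\pi,m}$.*

*Promises are ordered by componentwise inclusion. A record is a pair $(k,\pi)$ with $k\in F_\pi$.*

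**The reduced arena.** We delete $u$ from the tree and from all supports. We change $v$ and the goals as follows.

- *Positions.* They are the triples $(j,k,\pi)$ where $j\in P_v$ and $(k,\pi)$ is a record. A triple is initial if $j\in I_v$ and $k\in I_u$.
- *Challenges.* The old challenges act on $j$ and keep the record. For each $l\in F_\pi\setminus\{k\}$, a new *drift* challenge permits only $(j,l,\pi)$.
- *Moves.* The old moves act on $j$ and keep the record. A shared mode $m$ has two more kinds of move, which keep $j$. A *widening* changes $(k,\pi)$ to $(k',\pi')$ with $k\to_mk'$ and $\pi\subseteq\pi'$. A *narrowing* changes $(k,\pi)$ to $(k,\pi')$ with $\pi'\subseteq\pi$.
- *Goals.* The new goal of $m$ holds if the old goal holds with $j$ at $v$ and $l$ at $u$, for every relevant $l$. The relevant positions are $\{k\}$ if $m$ is shared, $H_{\pi,m}$ if $m$ is private, and $F_\pi$ if $m$ is foreign.

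The result is a computable tree arena with one location fewer.

LEMMA 3. *If a tree arena has a solution, so does its reduced arena.*

LEMMA 4. *From a finite solution of the reduced arena, one can compute a finite solution of the original arena.*

## 6 CHORDLESS CYCLES

In this section, $G(\mathcal Q)$ has an induced cycle $A,X_1,B_1,\dots,B_h,X_2$ with $h\ge1$. Put $B=B_1\cup\dots\cup B_h$. Then
$$X_1\cap X_2=\emptyset\qquad\text{and}\qquad A\cap B=\emptyset .$$
Choose nodes $a_j\in A\cap X_j$ for $j=1,2$, $b_0\in X_1\cap B_1$, $b_i\in B_i\cap B_{i+1}$ for $0<i<h$, and $b_h\in B_h\cap X_2$. These nodes are distinct, since no node belongs to three quorums of the cycle.

**Loops.** Let $K$ be a finite simplicial complex, and let $\lambda$ be a chordless cycle of length at least four in its edge graph. Cut $\lambda$ into four arcs $L_{1,0},L_{2,0},L_{1,1},L_{2,1}$ in cyclic order, each with at least one edge.

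DEFINITION 7 (FILLING). *A filling of size $M\ge1$ is a map $f$ from $\{0,\dots,M\}^2$ to the vertices of $K$ that sends the corners of each unit square into a simplex and satisfies*
$$f(0,\cdot)\in L_{1,0},\quad f(M,\cdot)\in L_{1,1},\quad f(\cdot,0)\in L_{2,0},\quad f(\cdot,M)\in L_{2,1}.$$

LEMMA 5. *A filling exists if and only if $\lambda$ is contractible in $K$. Given $K$ and $\lambda$, this is undecidable.*

**The specification.** The requests are $\mathsf{go}_j$ at $a_j$, $\mathsf{askA}$ at $a_1$, and $\mathsf{askB}$ at $b_0$. The indications are:

- $\mathsf{done}_j$ at $a_j$;
- $\mathsf{vertex}(w)$ at $a_1$, for each vertex $w$ of $K$;
- $\mathsf{pass}_i$ at $b_i$, for $0<i<h$;
- $\mathsf{simplex}(\tau)$ at $b_h$, for each simplex $\tau$ of $K$.

We abbreviate $\mathsf{ever}(e)$ to $e$. We also write $\mathsf{pass}_0$ for $\mathsf{askB}$ and $\mathsf{pass}_h$ for $\bigvee_\tau\mathsf{simplex}(\tau)$. The assertion $\varphi_{K,\lambda}$ is the conjunction of all instances of the following.

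- (C1) $\mathsf{Correct}=X_j\wedge\mathsf{go}_j\wedge\neg\mathsf{askA}\wedge\neg\mathsf{askB}\to\mathsf{done}_j$
- (C2) $\mathsf{Correct}=A\wedge\mathsf{askA}\to\bigvee_w\mathsf{vertex}(w)$
- (C3) $\mathsf{Correct}=B_i\wedge\mathsf{pass}_{i-1}\to\mathsf{pass}_i$
- (C4) $\mathsf{vertex}(w)\wedge\mathsf{simplex}(\tau)\to w\in\tau$
- (C5) $\mathsf{vertex}(w)\wedge\neg\mathsf{go}_j\to w\in L_{j,0}$, and $\mathsf{vertex}(w)\wedge\mathsf{done}_j\to w\in L_{j,1}$

The membership conditions on $w$ are Boolean constants, so this is an occurrence assertion.

LEMMA 6. *If a filling exists, then $\varphi_{K,\lambda}$ is implementable under $\mathcal Q$ with finite latency.*

LEMMA 7. *If $\varphi_{K,\lambda}$ is implementable under $\mathcal Q$, then a filling exists. If it is implementable with latency $T$, then a filling of size at most $n(T+1)+1$ exists.*

## 7 RELATED WORK

TLC [Griffin et al. 2020] supplies our components, semantics and assertions. It addresses verification and does not consider the existence of implementations. Describing failures by the possible sets of survivors is standard [Junqueira and Marzullo 2003].

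Gafni and Koutsoupias [1999] and Herlihy and Rajsbaum [1997] proved asynchronous task solvability undecidable through loop contractibility, and we take that idea from them. Rybicki and Verbitsky [2026] extend it to approximate agreement on graphs and complexes in shared memory. In these reductions, the disc comes from the schedules of three or more asynchronous processes. In contrast, our network is eventually synchronous and our disc comes from two crossing partitions. Its sides are chains of the kind used for coordinated attack [Gray 1978]. Albouy et al. [2026] give a decidable class of asynchronous problems that constrain sets of outputs but not inputs or node identities.

Distributed synthesis from temporal logic is undecidable in general [Pnueli and Rosner 1990]. Gastin and Sznajder [2013] obtain decidability for a class of asynchronous specifications without crashes. Bérard et al. [2020] and Bollig et al. [2026] classify decidability for two processes with unreliable links. The latter show, for $\omega$-regular submodels of the lossy link, that synthesis is decidable exactly when consensus can be solved repeatedly in bounded time. Their formulas can refer to individual rounds and deliveries. Ours are weaker, but we allow any number of nodes, crashes and partitions.

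Control of asynchronous automata is decidable on trees [Genest et al. 2013; Muscholl and Walukiewicz 2014] and on tree-like architectures [Lehaut et al. 2026]. Our leaf elimination follows their idea of letting a parent summarize the strategy of a leaf. In that model, parent and leaf change state in one joint action. A lossy network has no such action, which is why we need widening and narrowing. The difference also moves the boundary. A four-cycle is a cograph, and control with joint actions is decidable for cograph dependence alphabets [Gastin et al. 2004], whereas a four-cycle of quorums is undecidable here. Gimbert's [2022] undecidability proof for joint actions also questions two independent groups through independent observers, but it encodes a coloring problem.

The registers of Lemma 2 use the stamp and write-back technique of Attiya, Bar-Noy and Dolev [1995] and Lamport [1998].

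## 8 CONCLUSION

For occurrence assertions over finite interfaces, the intersection graph of the failure assumption determines whether the existence of a stack is decidable. It also determines whether the necessary latency is computably bounded. The negative results carry over to every larger class of TLC assertions. We have not extended the positive results to general ordering or recurrence properties. Our procedure may spend an exponential at each elimination, and we do not know the true complexity of the chordal case.

## REFERENCES

T. Albouy, A. Fernández Anta, C. Georgiou, N. Nicolaou, and J. Wang. 2026. On the Decidability of Distributed Tasks with Output Sets under Asynchrony and Any Number of Crashes. arXiv:2604.06920.

H. Attiya, A. Bar-Noy, and D. Dolev. 1995. Sharing Memory Robustly in Message-Passing Systems. *J. ACM* 42(1).

B. Bérard, B. Bollig, P. Bouyer, M. Függer, and N. Sznajder. 2020. Synthesis in Presence of Dynamic Links. arXiv:2002.07545.

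B. Bollig, P. Bouyer-Decitre, M. Függer, D. Ghosh, T. Nowak, and N. Sznajder. 2026. Distributed LTL Synthesis under Arbitrary Message Adversaries. arXiv:2611.04561.

W. W. Boone. 1959. The Word Problem. *Ann. of Math.* 70.

C. Dwork, N. Lynch, and L. Stockmeyer. 1988. Consensus in the Presence of Partial Synchrony. *J. ACM* 35(2).

E. Gafni and E. Koutsoupias. 1999. Three-Processor Tasks Are Undecidable. *SIAM J. Comput.* 28(3).

P. Gastin, B. Lerman, and M. Zeitoun. 2004. Distributed Games with Causal Memory Are Decidable for Series-Parallel Systems. In *FSTTCS*.

P. Gastin and N. Sznajder. 2013. Fair Synthesis for Asynchronous Distributed Systems. *ACM Trans. Comput. Log.* 14(2).

F. Gavril. 1974. The Intersection Graphs of Subtrees in Trees Are Exactly the Chordal Graphs. *J. Combin. Theory B* 16.

B. Genest, H. Gimbert, A. Muscholl, and I. Walukiewicz. 2013. Asynchronous Games over Tree Architectures. In *ICALP*.

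H. Gimbert. 2022. Distributed Asynchronous Games with Causal Memory Are Undecidable. *Log. Methods Comput. Sci.* 18(3).

J. Gray. 1978. Notes on Data Base Operating Systems. In *Operating Systems: An Advanced Course*. Springer.

J. Griffin, M. Lesani, N. Shadab, and X. Yin. 2020. Temporal Logic of Composable Distributed Components. arXiv preprint.

M. Herlihy and S. Rajsbaum. 1997. The Decidability of Distributed Decision Tasks. In *STOC*.

F. Junqueira and K. Marzullo. 2003. Synchronous Consensus for Dependent Process Failures. In *ICDCS*.

L. Lamport. 1998. The Part-Time Parliament. *ACM Trans. Comput. Syst.* 16(2).

M. Lehaut, A. Muscholl, and N. Piterman. 2026. From Trees to Tree-Like: Distribution and Synthesis for Asynchronous Automata. arXiv:2601.14078.

A. Muscholl and I. Walukiewicz. 2014. Distributed Synthesis for Acyclic Architectures. In *FSTTCS*.

P. S. Novikov. 1955. On the Algorithmic Unsolvability of the Word Problem in Group Theory. *Trudy Mat. Inst. Steklov* 44.

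A. Pnueli and R. Rosner. 1990. Distributed Reactive Systems Are Hard to Synthesize. In *FOCS*.

J. Rybicki and Y. Verbitsky. 2026. Solvability of Approximate Agreement on Graphs and Simplicial Complexes. arXiv:2606.24666.

## A PROOFS

### A.1 Stacks and Solutions

**Proof of Lemma 1.**

(1) A state of $p$ is a *history*. It lists the calls at $p$ in some number of complete rounds, called its *age*, followed by the requests made so far in the next client phase. By determinism, a history fixes the messages and indications of $p$. Its position is the set of events in it. The initial history is empty. The reply to the challenge for a request appends that request.

(2) Define $\mathrm{step}_Q$ on $Q$-faces as follows. Take the node $p\in Q$ of least age, breaking ties by identifier, and let $r$ be its age plus one. Consider the messages to $p$ that are due in round $r$ and were sent in the histories of $Q$. Append one delivery of each to the history of $p$, in a fixed order, and then the periodic call.

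(3) Under iteration of $\mathrm{step}_Q$, positions only grow, so they reach a limit. Let $\mathrm{next}_Q(\sigma)=\sigma$ if the positions of $\sigma$ already equal this limit, and $\mathrm{next}_Q(\sigma)=\mathrm{step}_Q(\sigma)$ otherwise. Iterating $\mathrm{next}_Q$ therefore leads to a fixed point with the limit positions.

(4) Let $c$ be reachable, and iterate $\mathrm{step}_Q$ forever from $c$. The members of $Q$ obtain infinite histories, and the other nodes keep their finite ones. Merge the histories round by round. In round $r$, make the recorded requests and then crash the nodes outside $Q$ of age $r-1$. Make the recorded deliveries, drop the other due messages, and make the periodic calls. Every recorded delivery is of a due message, because histories are only ever extended.

(5) Let $g$ be the largest age in $c$. From round $g+2$ on, there are no requests, and no message from a node outside $Q$ is due. When a node performs a round $r\ge g+2$ in (2), all members of $Q$ have completed round $r-1$. So it receives all its due messages. The merged sequence is thus an execution with $r_{GST}=g+2$ and $\mathsf{Correct}=Q$. It satisfies $\varphi$, so the fixed point of (3) lies in $\mathrm{Goal}_Q$.

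(6) Suppose that $c$ results from a single reply at a node of $Q$. The nodes outside $Q$ crash in round 1 without sending, and no message to $Q$ is dropped. We may take $r_{GST}=1$, so the execution is quiet from round 1. After $|Q|(T+1)$ steps, every member of $Q$ has age $T+1$. By the latency bound, the positions have reached their limit. ∎

**Proof of Lemma 2.** Node $p$ stores a state in $S_p$. For each register $z$, it also stores a *copy*, consisting of a value in $S_z$ and an integer stamp. Initially, states and values are initial and stamps are 0.

On the first occurrence of a request, the node replaces its state by the reply. It ignores repetitions. Whenever an indication enters its position, it issues that indication. So its position is always the set of events that have occurred at it.

Deliveries are only stored until the next periodic call. We call the $r$-th periodic call *tick* $r$. A message sent at one tick arrives before the next tick or never. *Epoch* $i\ge1$ consists of four ticks, and its leader is the node congruent to $i$ modulo $n$.

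- *Tick $4i$.* Every node sends its state and its copies to the leader.
- *Tick $4i+1$.* Let $Q$ be the set of nodes that the leader heard. It continues only if $Q$ is a quorum containing itself. It forms a $Q$-face $\sigma$ from the received states and, for each register in $\mathrm{supp}(Q)$, a received value with the largest stamp. It sends these register values to $Q$.
- *Tick $4i+2$.* Each receiver stores these values with stamp $2i$ and acknowledges.
- *Tick $4i+3$.* The epoch *succeeds* if the leader has acknowledgments from all of $Q$. It then computes $\sigma'=\mathrm{next}_Q(\sigma)$. If a register changes, the leader stores the new value in its own copy with stamp $2i+1$. If the leader's own state changes, it adopts the new state, provided that it has made no reply since tick $4i$. In all other cases it does nothing.

For each register $z$, we define a set $Y_z$ of values for the analysis. Initially it contains only the initial state. A successful epoch with $z\in\mathrm{supp}(Q)$ sets $Y_z=\{\sigma(z),\sigma'(z)\}$.

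(1) *Every value that a leader selects for $z$ lies in the current $Y_z$.* We use induction on epochs. Before the first successful epoch that involves $z$, all copies have the initial value. Otherwise, let $i$ be the last such epoch and $Q$ its quorum. Stamps never decrease, so all members of $Q$ have stamps at least $2i$ for $z$. The present quorum meets $Q$, because both belong to the clique $z$. So the selected copy has stamp at least $2i$. Copies stamped $2i$ or $2i+1$ have values in $Y_z$. Copies with larger stamps have values selected after epoch $i$, which lie in $Y_z$ by induction.

(2) *At each tick $4i$, the node states together with any choice of values from the sets $Y_z$ form a reachable configuration.* Here a crashed node keeps its last state. Before the first epoch, only replies occur.

For the induction step, we order the leader's step before the replies made between ticks $4i$ and $4i+4$. This gives the same states: a reply depends only on its own node, and a leader that has already replied does not change its state. If the epoch does not succeed, only replies remain. If it succeeds, then by (1) and the hypothesis, $\sigma$ extends to a reachable configuration with the node states at tick $4i$ and any choice of values for the other registers. Applying $\mathrm{next}_Q$ shows the same for $\sigma'$. The two faces differ in at most one location, so these configurations cover all new choices. The subsequent replies preserve reachability.

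(3) Let $\mathsf{Correct}=Q\in\mathcal Q$. There are finitely many crashes and first requests, so the execution is quiet from some round $r$. Consider the epochs that start in round $r$ or later. Those with a faulty leader change nothing. The others succeed with quorum $Q$. After such an epoch, the largest stamps in $Q$ are the ones that it wrote. So the next correct leader forms $\sigma'$ if the step was carried out, and $\sigma$ otherwise.

(4) A step at a register is carried out by any correct leader. A step at a node is carried out when that node leads. Hence at least one step is made in every $n$ epochs, until a fixed point is reached. By (1) and (2), these steps iterate $\mathrm{next}_Q$ from a reachable configuration that has the actual node states. There are therefore fewer than $D$ steps, and the final positions lie in $\mathrm{Goal}_Q$. The execution satisfies $\varphi$, and no new event occurs after round $r+4nD$. ∎

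### A.2 Tree Arenas

**Proof of Lemma 3.** Take a solution in which every state occurs in a reachable configuration.

(1) For $W\subseteq S_u$, let $W^*$ be its closure under replies and under $\mathrm{next}_m$ for private $m$. Define $\pi(W)$ by letting $F$ be the set of positions of $W^*$, and $H_m$ the set of positions of the fixed points of $\mathrm{next}_m$ in $W^*$. The replies give condition 1 of Definition 6, and termination of $\mathrm{next}_m$ gives condition 2. So $\pi(W)$ is a promise. If $W_1\subseteq W_2^*$, then $\pi(W_1)\subseteq\pi(W_2)$.

(2) A new state of $v$ is a triple $(s,c,W)$ with $s\in S_v$ and $c\in W^*$. Its position is $(\mathrm{pos}(s),\mathrm{pos}(c),\pi(W))$. Initially, $s$ and $c$ are the old initial states and $W=\{c\}$. The other locations keep their states.

Old challenges and foreign modes are handled as before, using $s$ at $v$. A drift to $l$ replaces $c$ by a member of $W^*$ with position $l$. A shared mode $m$ acts as follows.

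- If $W\ne\{c\}$, it sets $W$ to $\{c\}$. By (1), this is a narrowing.
- If $W=\{c\}$, it applies the old $\mathrm{next}_m$ with $c$ at $u$. If that changes $c$ to $c'$, the new state of $v$ is $(s,c',\{c,c'\})$, which is a widening. Otherwise it copies the old step.

(3) The following invariant holds: *for every $d\in W^*$, the old configuration with $d$ at $u$, $s$ at $v$ and the current states elsewhere is reachable.* Reachability is closed under the operations that define $W^*$, so it suffices to check $d\in W$. The invariant holds initially. Old replies and foreign steps do not involve $u$, so they apply for every $d$. A drift keeps $W$, and a narrowing shrinks $W^*$. Every other shared step starts from $W=\{c\}$ and is a step of the old solution.

(4) For a foreign mode, the iteration is the old one for every $d\in W^*$. Its fixed point satisfies the old goal for all positions in $F_{\pi(W)}$. For a shared mode, the iteration is the old one with at most one narrowing before each step and one at the end. Its fixed point satisfies the old goal at $\mathrm{pos}(c)$. For a private mode $m$, each position in $H_{\pi(W),m}$ belongs to a fixed point $d\in W^*$. By (3), the configuration with $d$ is a reachable fixed point, so it satisfies the old goal. In each case the new goal holds. ∎

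**Proof of Lemma 4.**

(1) The states of $u$ are the records $(l,\rho)$, with position $l$. The other locations keep the states of the reduced solution, and the position of $v$ is projected to $P_v$. Initially, $u$ holds the record in the initial position of $v$.

A reply at $u$ keeps $\rho$ and stays in $F_\rho$. A private mode $m$ keeps $\rho$ and follows a shortest path inside $F_\rho$ to $H_{\rho,m}$, where it stops. Both are possible by Definition 6. Replies at other locations and foreign modes are those of the reduced solution. They do not change the record at $v$.

(2) Let $m$ be shared. Let $(l,\rho)$ be the state of $u$ and $(k,\pi)$ the record at $v$. Let $(k',\pi')$ be the record that $v$ would have after the reduced $\mathrm{next}_m$. Apply the first rule that matches.

- (i) If $l\ne k$ and $l\to_mk$, set $u$ to $(k,\pi)$.
- (ii) If $l\ne k$, replace the state of $v$ by its reply to the drift to $l$.
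- (iii) If $\rho\not\subseteq\pi'$, set $u$ to $(k,\pi')$.
- (iv) Apply the reduced $\mathrm{next}_m$.

(3) The following invariant holds: *the configuration without $u$ is reachable in the reduced solution, and $\rho\subseteq\pi$.* The steps of (1) and rule (i) clearly preserve it. In (ii), the drift exists because $l\in F_\rho\subseteq F_\pi$, and it keeps both $\pi$ and the position in $P_v$. In (iii), we have $\pi\not\subseteq\pi'$, so the pending step is a narrowing. Hence $(k,\pi')$ is a record and $\pi'\subseteq\pi$. In (iv), we have $\rho\subseteq\pi'$. Each rule changes at most one location, along $\to_m$.

(4) In a shared mode, at most one application of (i) or (ii) makes $l=k$. From then on, each reduced step is performed by (iv), preceded by (iii) if necessary. If the step changes $k$, it is a widening, so (i) applies next and restores $l=k$. At the reduced fixed point, once $l=k$, rule (iv) applies and changes nothing. The reduced goal then gives the original goal.

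(5) A foreign mode stops with $l\in F_\rho\subseteq F_\pi$, so its reduced goal gives the original one. A private mode stops with $l\in H_{\rho,m}\subseteq H_{\pi,m}$. Its reduced support is empty, so its reduced goal holds by (3) and again gives the original one. ∎

**Proof of Theorem 2.** By Lemmas 3 and 4, it suffices to treat a single location $u$. Every mode is then private or has empty support. We claim that a solution exists if and only if some promise $\pi$ satisfies three conditions:

- $F_\pi\cap I_u\ne\emptyset$;
- $H_{\pi,m}\subseteq\mathrm{Goal}_m$ for every private $m$;
- $F_\pi\subseteq\mathrm{Goal}_m$ for every other $m$.

Given a solution with initial state $s$, take the promise $\pi(\{s\})$ from the proof of Lemma 3. Given such a promise, take $F_\pi$ as the set of states, start in $F_\pi\cap I_u$, and use the replies and shortest paths from the proof of Lemma 4. This solution is finite, and the promises can be enumerated. ∎

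### A.3 Loops

**Proof of Lemma 5.** The arguments are standard, and we include them for completeness.

(1) Given a filling, cut each unit square along a diagonal. Then $f$ is a simplicial map from a disc to $K$. The four corners go to the common endpoints of consecutive arcs. Since $\lambda$ has no chords, each side goes to a walk in its arc from one end to the other. So the boundary is homotopic to $\lambda$, which is therefore contractible.

(2) If $\lambda$ is contractible, some continuous $\psi:[0,1]^2\to|K|$ maps the four sides to the four arcs. The open stars of the vertices cover $|K|$. By the Lebesgue number lemma, for large $M$ and each grid point $x$, the points at sup-distance at most $1/M$ from $x/M$ are mapped into the open star of a single vertex. Call it $f(x)$. The image of the center of a unit square lies in the open stars of all four corner values, so these lie in a simplex. For a boundary point $x$, $f(x)$ is a vertex of the smallest simplex containing $\psi(x/M)$, which lies in the required arc.

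(3) Some finitely presented group has an undecidable word problem [Novikov 1955; Boone 1959]. A triangulation of its presentation complex is a finite complex $K_0$ in which contractibility of closed walks is undecidable. Given a closed walk $w_0,\dots,w_{\ell-1}$, repeat vertices so that $\ell\ge4$. Form $K$ by adding new vertices $z_i$ and the simplices $\{z_i,z_{i+1},w_i\}$ and $\{z_{i+1},w_i,w_{i+1}\}$ with their faces, where indices are modulo $\ell$.

The cycle $\lambda$ through the $z_i$ has no chords. The new simplices give a homotopy from $\lambda$ to the walk, and $z_i\mapsto w_i$ retracts $K$ onto $K_0$. So $\lambda$ is contractible in $K$ exactly when the walk is contractible in $K_0$. ∎

**Proof of Lemma 6.** Let $f$ be a filling of size $M$. By Lemma 2, it suffices to give a finite solution of $\mathrm{Ar}(\varphi_{K,\lambda},\emptyset)$.

(1) Every node stores its position. Write $c_1=b_0$ and $c_2=b_h$. Node $a_j$ has a counter $x_j$ and node $c_j$ has a counter $y_j$, all initially 0. Each of these four nodes has a flag *frozen*, initially false. Each $b_i$ with $0<i<h$ has room for a copy of $y_1$. A reply records its request. In addition, $\mathsf{askA}$ freezes $a_1$ and $\mathsf{askB}$ freezes $b_0$.

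(2) The modes act as follows, and do nothing in all other cases.

- *Mode $X_j$*, if $\mathsf{go}_j$ has occurred and neither $a_j$ nor $c_j$ is frozen. If $x_j=y_j<M$, increment $y_j$. If $x_j<y_j$, increment $x_j$. If $x_j=M$, record $\mathsf{done}_j$.
- *Mode $A$*, if $\mathsf{askA}$ has occurred and no vertex is recorded. If $a_2$ is not frozen, freeze it. Otherwise record $\mathsf{vertex}(f(x_1,x_2))$.
- *Mode $B_i$*, if $\mathsf{pass}_{i-1}$ holds and $\mathsf{pass}_i$ does not. Node $b_i$ reads $y_1$ or its copy from $b_{i-1}$. If $i<h$, it stores the value and records $\mathsf{pass}_i$. If $i=h$, it freezes and records $\mathsf{simplex}(\tau)$, where $\tau$ is the image under $f$ of the grid points in $\{y_1-1,y_1\}\times\{y_2-1,y_2\}$.

Each step reads only its quorum and changes one node. Each mode reaches a fixed point.

(3) No node is frozen unless $\mathsf{askA}$ or $\mathsf{askB}$ has occurred. So (C1) holds at the fixed points of $X_j$. Likewise, (C2) and (C3) hold at the fixed points of their modes.

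(4) We always have $x_j\le y_j\le x_j+1$, and both counters are final once $a_j$ or $c_j$ is frozen. So the vertex and the simplex are both computed from final values, which gives (C4). Without $\mathsf{go}_j$ we have $x_j=0$, and with $\mathsf{done}_j$ we have $x_j=M$. This gives (C5). Thus (C4) and (C5) hold in every reachable configuration. ∎

**Proof of Lemma 7.** Take the solution given by Lemma 1.

(1) For $j=1,2$, let $\xi^j_0$ be the initial $X_j$-face, and let $\xi^j_1$ result from the reply to $\mathsf{go}_j$. For $i\ge1$, let $\xi^j_{i+1}=\mathrm{next}_{X_j}(\xi^j_i)$. Choose $M\ge1$ such that both $\xi^j_M$ are fixed points. If the stack has latency $T$, we can take $M=n(T+1)+1$.

(2) Let $c(i,l)$ be the configuration with $\xi^1_i$ on $X_1$, $\xi^2_l$ on $X_2$, and initial states elsewhere. It is reachable because $X_1\cap X_2=\emptyset$. By (C1) at $c(M,0)$ and $c(0,M)$, the face $\xi^j_M$ contains $\mathsf{done}_j$.

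(3) From $c(i,l)$, reply to $\mathsf{askA}$ and iterate $\mathrm{next}_A$ to its fixed point. By (C2), some vertex is recorded. Let $f(i,l)$ be the least one in a fixed order. It depends only on the restriction of $c(i,l)$ to $A$. By (C5) and (2), $f$ satisfies the four boundary conditions of Definition 7.

(4) Continue by replying to $\mathsf{askB}$ and running the modes $B_1,\dots,B_h$ in turn, each to its fixed point. By (C3), some simplex is recorded. Let $g(i,l)$ be the least one in a fixed order. Since $A\cap B=\emptyset$, step (3) did not change $B$. So $g(i,l)$ depends only on the restriction of $c(i,l)$ to $B$. By (C4), $f(i,l)\in g(i,l)$.

(5) Passing from $i$ to $i+1$ changes at most one node, and it is the same node for every $l$. That node is outside $A$ or outside $B$. So the passage preserves $f$ for every $l$, or it preserves $g$ for every $l$. The same holds for passing from $l$ to $l+1$.

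(6) Consider the unit square with lower corner $(i,l)$. If both directions preserve $g$, all four values of $f$ lie in $g(i,l)$. If both preserve $f$, the four values are equal. Otherwise, one direction preserves $f$ and the other preserves $g$. Then all values are taken at the ends of one edge along which $g$ is constant. In each case the four values lie in a simplex, so $f$ is a filling. ∎

### A.4 The Dichotomy

**Proof of Theorem 1.**

(a) The maximal cliques of a chordal graph can be arranged in a tree so that, for each vertex, the cliques that contain it form a subtree [Gavril 1974]. Let $Z$ be the set of maximal cliques of $G(\mathcal Q)$, arranged in this way. The quorums that contain a given node $p$ pairwise intersect, so some $z\in Z$ contains them all. Attach $p$ as a leaf to this $z$. Each node of a quorum $Q$ is now attached to a clique that contains $Q$. So $\mathrm{supp}(Q)$ is connected, and $\mathrm{Ar}(\varphi,Z)$ is a tree arena.

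If $\varphi$ is implementable, Lemma 1 gives a solution of $\mathrm{Ar}(\varphi,\emptyset)$. Giving each register a single state turns it into a solution of $\mathrm{Ar}(\varphi,Z)$. Conversely, if $\mathrm{Ar}(\varphi,Z)$ has a solution, Theorem 2 computes a finite one. Lemma 2 then computes an implementation and a bound on its latency. So Theorem 2 decides implementability. Up to renaming, there are finitely many instances of each size, and the maximum of their latency bounds is computable.

(b) By Lemmas 6 and 7, $\varphi_{K,\lambda}$ is implementable exactly when a filling exists. This is undecidable by Lemma 5. Suppose that a computable function bounded the least latency, and let $T$ be its value at the size of the instance $\varphi_{K,\lambda}$. By Lemmas 6 and 7, a filling would exist exactly when one of size at most $n(T+1)+1$ exists. A finite search would decide this, contradicting Lemma 5. ∎

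**Proof of Corollary 1.** The quorums are the sets of at least $n-t$ nodes. If $2t<n$, the graph is complete and hence chordal. An induced cycle of length at least four needs four distinct nodes, as in § 6, so the graph is also chordal for $n\le3$.

Now let $n\ge4$ and $2t\ge n$. Put $s=\lfloor n/2\rfloor$, so that $s\ge2$ and $s\ge n-t$. Choose disjoint sets $U,V$ of size $s-1$ and two further nodes $a,b$. The quorums $U\cup\{a\}$, $U\cup\{b\}$, $V\cup\{b\}$, $V\cup\{a\}$ form an induced four-cycle. Theorem 1 gives both directions. ∎
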